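\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Dual Policy Iteration Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Policy Iteration (DPI) repeatedly computes the best policy within a trust region of radius $\alpha$ around a reactive policy, and then moves the reactive policy by a step of size $\beta$ using the advantage function of this expert. We ask whether the loop converges when the model is known, policies are tabular, and both steps are solved exactly. With the trust-region imitation step, DPI converges for all MDPs and radii if and only if the discount factor satisfies $\gamma<1/2$. With the conservative imitation step, we compute the exact worst-case error after $n$ iterations, and show that DPI converges for all MDPs and all $\alpha$ if and only if $(1-\beta)\gamma\le(2-\beta)(1-\gamma)^2$. Thus it is the small steps that are unsafe. They can keep the reactive policy near the largest possible cost forever, although every expert is at least as good at every state. We also show that a per-state trust region, or a natural gradient step with a small learning rate, gives convergence for every $\gamma$.
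\end{abstract}

\section{Introduction}
Small policy updates are the standard way to stabilize Reinforcement Learning (RL). Conservative Policy Iteration (CPI) \cite{kl}, the natural policy gradient \cite{npg} and trust-region methods \cite{trpo} all move a short distance in a direction given by the advantage function of the current policy. With exact computation and tabular policies, the first two converge to an optimal policy for every constant step size \cite{br,akl}.

Expert Iteration \cite{exit} and AlphaGo Zero \cite{agz} take the direction from a second, stronger policy that is obtained by planning. Sun, Gordon, Boots and Bagnell \cite{dpi} formalized this idea as \emph{Dual Policy Iteration} (DPI). Their expert is the best policy within average distance $\alpha$ of the reactive policy, and the reactive policy takes a step of size $\beta$ on the expert's advantage function. The case $\alpha=0$ is CPI, and the case $\alpha=1$ is imitation of an optimal expert \cite{aggrevate,aggrevated}. One would expect the radii in between to work at least as well as CPI. However, \cite{dpi} analyzes a single iteration, and later regret bounds assume that the experts converge \cite{csf}. To our knowledge, convergence of the loop itself has not been examined, even in the absence of approximation.

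In this work we determine when exact DPI is guaranteed to converge, for both imitation steps of the general framework in \cite{dpi}. For the \emph{trust-region step}, DPI reaches an optimal policy in finitely many iterations if $\gamma<1/2$. For every $\gamma>1/2$, every $\alpha\in(0,1)$ and every small $\beta$, it can fail to ever improve on the uniform policy. For the \emph{conservative step}, the worst-case error after $n$ iterations is given exactly by the $n$-th power of a $2\times2$ matrix. For every $\beta<1$ it exceeds the worst-case error of CPI. Convergence on all MDPs and for all $\alpha$ holds exactly when
\[
(1-\beta)\gamma\le(2-\beta)(1-\gamma)^2 .
\]
At $\gamma=0.9$ this requires $\beta\ge 88/89$.

The failures have a common cause. The expert's trust region is an average over the states that the reactive policy visits, so the expert can repair a rarely visited part of the MDP almost for free. It then advises going there. The reactive policy follows the advice before it has learned the repair. That part becomes expensive to repair, and the next expert points somewhere else. We show that convergence returns if the trust region is imposed state by state, or if the reactive policy accumulates the advice of all past experts, as the natural gradient does.

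\section{Preliminaries}
We consider a finite Markov Decision Process (MDP) with states $\mathcal S$, at most $|\mathcal A|$ actions per state, transitions $P_{s,a}$, costs $c(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. The initial distribution $\rho_0$ has \emph{full support}, in our counterexamples as well. Policies range over all stationary stochastic policies, and $\pi(s)$ denotes the vector $\pi(\cdot|s)$.

We write $V^\pi$ and $Q^\pi$ for the expected discounted costs, $A^\pi=Q^\pi-V^\pi$ for the disadvantage, and $J(\pi)=\ip{\rho_0}{V^\pi}$ for the objective. The visitation distribution $d_\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s)$ is positive at every state. A star refers to an optimal policy. $T^\pi$ and $T$ are the Bellman operator of $\pi$ and the optimal Bellman operator. We set
\[
e(\pi)=\|V^\pi-V^*\|_\infty,\qquad
D_\pi(\sigma)=\sum_s d_\pi(s)D_{TV}(\sigma(s),\pi(s)),\qquad
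\kappa=\frac{\gamma}{1-\gamma}.
\]
The \emph{mass} of a pair $(s,a)$ under $\pi$ is $d_\pi(s)\pi(a|s)$, so $D_\pi(\sigma)$ is the total mass that $\sigma$ moves to other actions. Our main tool is the Performance Difference Lemma (PDL).

\begin{lemma}[\cite{kl}]
For any two policies, $(1-\gamma)(J(\pi)-J(\sigma))=\sum_s d_\pi(s)\ip{\pi(s)-\sigma(s)}{Q^\sigma(s,\cdot)}$.
\end{lemma}
We call this quantity the \emph{gain} of $\sigma$ over $\pi$.

\section{Exact Dual Policy Iteration}
\subsection{Updating $\eta$ by Exact Planning}
Given the reactive policy $\pi_n$, the expert is a global solution of Eq.~1 of \cite{dpi} under the true dynamics:
\begin{equation}\label{eq:expert}
\eta_n\in\arg\min_\eta J(\eta)\quad\text{s.t.}\quad D_{\pi_n}(\eta)\le\alpha .
\end{equation}
Define the \emph{priority} of an action by $p_n(s,a)=Q^{\eta_n}(s,a)-\min_{a'}Q^{\eta_n}(s,a')$, and call an action \emph{greedy} if its priority is zero. Let $t_n(s,a)=d_{\pi_n}(s)(\pi_n(a|s)-\eta_n(a|s))^+$ be the mass that the expert removes from $(s,a)$. Note that $\sum_{s,a}t_n(s,a)\le\alpha$.

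\begin{lemma}\label{lem:expert}
If $\eta_n(a|s)>\pi_n(a|s)$, then $a$ is greedy at $s$. Consequently $V^{\eta_n}\le T^{\pi_n}V^{\eta_n}\le V^{\pi_n}$, and
\begin{equation}\label{eq:gain}
(1-\gamma)(J(\pi_n)-J(\eta_n))=\sum_{s,a}t_n(s,a)\,p_n(s,a).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:lemmas}. In particular, the expert is at least as good as the reactive policy from every state.

\subsection{Updating $\pi$ by Exact Imitation}
Fix $\beta\in(0,1]$. The \emph{trust-region step} (Eq.~5 of \cite{dpi}) is
\begin{equation}\label{eq:tr}
\pi_{n+1}\in\arg\min_\pi\sum_s d_{\pi_n}(s)\ip{\pi(s)}{A^{\eta_n}(s,\cdot)}\quad\text{s.t.}\quad D_{\pi_n}(\pi)\le\beta .
\end{equation}
The \emph{conservative step} (Eq.~6 of \cite{dpi}) is
\begin{equation}\label{eq:cons}
\pi_{n+1}=(1-\beta)\pi_n+\beta g_n,
\end{equation}
where $g_n$ is a deterministic policy that takes a greedy action at every state. A \emph{run} is any sequence obtained by alternating Eq.~\ref{eq:expert} with one of these steps, with ties broken arbitrarily. A run \emph{converges} if $e(\pi_n)\to0$.

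\paragraph{Connections to previous works}
For $\alpha=0$, Eq.~\ref{eq:cons} is exact CPI with a constant step. Bhandari and Russo \cite[Theorem 1(b)]{br} prove that in this case
\begin{equation}\label{eq:cpi}
e(\pi_n)\le r^n e(\pi_0),\qquad\text{where } r=1-\beta(1-\gamma).
\end{equation}
This is the baseline that the expert is meant to improve.

\section{Analysis of Convergence}
\subsection{The Trust-Region Step}
\begin{theorem}\label{thm:tr}
Consider DPI with the step in Eq.~\ref{eq:tr}.
\begin{enumerate}
\item[(a)] If $\gamma<1/2$, then for all MDPs, $\alpha$ and $\beta$, every run reaches an optimal policy after finitely many iterations and stays optimal.
\item[(b)] Let $\gamma>1/2$, $0<\alpha<1$ and $0<\beta<\min\{1/2,1-\alpha\}$. There is an MDP on which every run from the uniform policy satisfies, for all $n$,
\[
J(\pi_n)=J(\pi_0)\ge J(\pi^*)+\frac{1-2\beta}{1-\gamma},\qquad
J(\eta_n)\le J(\pi_n)-\frac{\alpha}{1-\gamma}.
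\]
On this MDP the same holds for every schedule of radii $\beta_n\le\beta$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:tr}. Section~\ref{sec:instance} gives a cycling run at $\gamma=1/2$. Hence all runs converge, for all MDPs and radii, if and only if $\gamma<1/2$.

Part (b) also shows that Theorem 4.1 of \cite{dpi} needs an additional hypothesis. That theorem promises an improvement of at least $J(\pi_n)-J(\eta_n)-O(\beta)$ per iteration. Its proof takes the optimal value of Eq.~\ref{eq:tr} to be nonpositive. This is justified when $\eta_n$ is feasible in Eq.~\ref{eq:tr}, for instance when $\beta\ge\alpha$, but it fails in general. Our example includes radii $\beta\ge\alpha$ too. There the error term outweighs the improvement.

\subsection{The Conservative Step}
Let $b=1-\beta$, so that $r=b+\beta\gamma$. Define
\[
M=\begin{pmatrix} r&\beta\gamma\\ b\beta\kappa& b(b+\beta\kappa)\end{pmatrix},\qquad
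R_n=\begin{pmatrix}1&1\end{pmatrix}M^n\begin{pmatrix}1\\0\end{pmatrix},\qquad
\Phi=(2-\beta)(1-\gamma)^2-(1-\beta)\gamma .
\]
The next theorem identifies $R_n$ as the exact worst-case value of $e(\pi_n)/e(\pi_0)$.

\begin{theorem}\label{thm:exact}
Every run of DPI with the step in Eq.~\ref{eq:cons} satisfies $e(\pi_n)\le R_n\,e(\pi_0)$. Conversely, let $\beta<1$, $N\ge1$ and $R<R_N$. Then there are an MDP, a radius $\alpha>0$ and a policy $\pi_0$ for which every run has $e(\pi_N)>R\,e(\pi_0)$.
\end{theorem}
The proof is in Appendix~\ref{app:exact}. For $\beta<1$ all entries of $M$ are positive, so $R_n>r^n$ for $n\ge1$. Comparing with Eq.~\ref{eq:cpi}, adding the expert makes the worst case strictly worse, for every discount factor.

A direct computation gives $\det(I-M)=\beta^2\Phi/(1-\gamma)$, and the smaller eigenvalue of $M$ is at most $r<1$. So the spectral radius of $M$ is less than, equal to, or greater than $1$ according as $\Phi$ is positive, zero, or negative. This does not yet decide convergence, because the MDP in Theorem~\ref{thm:exact} depends on $N$. The following theorem does.

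\begin{theorem}\label{thm:cons}
Consider DPI with the step in Eq.~\ref{eq:cons}.
\begin{enumerate}
\item[(a)] If $\Phi\ge0$, every run converges, for all MDPs and all $\alpha$. If $\Phi>0$, convergence is geometric.
\item[(b)] If $\Phi<0$, then for every sufficiently small $\alpha>0$ there are a deterministic MDP with $O_{\beta,\gamma}(\log(1/\alpha))$ states and a policy $\pi_0$ with the following property. In every run, $(\pi_n)$ is periodic and
\[
J(\pi_n)\ge J(\pi^*)+\frac{1-\beta}{1-\gamma}\qquad\text{for all }n .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cons}. For $\gamma\le1/2$ every step size is safe. For $\gamma>1/2$ the safe steps are
\[
\beta\ \ge\ 1-\frac{(1-\gamma)^2}{\gamma-(1-\gamma)^2},
\]
which is about $0.64$, $0.989$ and $0.9999$ for $\gamma=0.6$, $0.9$ and $0.99$. No policy has suboptimality above $1/(1-\gamma)$, so for small $\beta$ the failure in (b) is nearly as large as possible. It also persists as $\alpha\to0$, although CPI itself always converges.

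\subsection{Two Variants that Converge for Every Discount}
Our first variant removes the averaging from the expert's trust region.
\begin{theorem}\label{thm:state}
Replace the constraint in Eq.~\ref{eq:expert} by $\max_sD_{TV}(\eta(s),\pi_n(s))\le\alpha$, and use the step in Eq.~\ref{eq:cons}. Then $e(\pi_n)\le r^ne(\pi_0)/(1-\gamma)$ for all $\alpha$, $\beta$ and $\gamma$.
\end{theorem}
Our second variant keeps Eq.~\ref{eq:expert} and changes the imitation step. The practical algorithm of \cite{dpi} uses a natural gradient step of normalized length. For tabular softmax policies, and with a constant learning rate $\tau$ in place of the normalization, this step is $\pi_{n+1}(a|s)\propto\pi_n(a|s)\exp(-\tau A^{\eta_n}(s,a))$.
\begin{theorem}\label{thm:ng}
With this step, uniform $\pi_0$ and $0<\tau\le(1-\gamma)^2$, for all $\alpha$ and $n\ge1$ we have
\[
e(\pi_n)\le\frac{2\ln|\mathcal A|}{\tau(1-\gamma)^2n}.
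\]
\end{theorem}
Both proofs are in Appendix~\ref{app:variants}. The first adapts the argument behind Eq.~\ref{eq:cpi}. The second applies the small-loss analysis of Hedge \cite{fs} at each state, in the manner of \cite{ekm}. Lemma~\ref{lem:expert} is what allows the experts to change.

\section{A Three-State Instance}\label{sec:instance}
\subsection{A Cycle of Length Two}
Let $\gamma\ge1/2$, so that $\kappa\ge1$. The MDP has a hub and two absorbing rooms. The hub has two free actions, and action $j$ leads to room $j$. Each room has one action of cost $0$ and one of cost $1$. Give each room initial probability $\epsilon$, and let $\alpha=\beta=(1-\gamma)(1-2\epsilon)$. This number is the value of $d_\pi$ at the hub for every $\pi$. Take $\epsilon$ small enough that $\epsilon<\alpha$.

Let $\pi_0$ go to room 1 and take the costly action in both rooms. One feasible expert repairs room 2, which uses budget $\epsilon$, and spends the remaining budget on going to room 2. Its gain is $\epsilon+\kappa(\alpha-\epsilon)$.

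If $\gamma>1/2$, this gain exceeds $\alpha$. By Eq.~\ref{eq:gain}, under every optimal expert some action of $\pi_0$ has priority above $1$. Priorities in the rooms are at most $1$, so it is the hub action. This action has mass exactly $\beta$. The unique solution of Eq.~\ref{eq:tr} therefore switches to room 2 and changes nothing else. Now $\pi_1$ is the mirror image of $\pi_0$, and the run alternates between two worst policies forever.

If $\gamma=1/2$, all priorities are at most $1$. Then the expert above and the switch are both optimal, so the same cycle is a run.

\subsection{Additional Related Works}
The closest analysis is that of Efroni et al.~\cite{efroni}. They show that mixing a policy with its multiple-step greedy policy is guaranteed to be monotone only if the step is large. The observation that large steps can be the safe ones is theirs. Their result concerns a single update and a different planner, whereas ours concern whole runs. Our upper bounds for Eq.~\ref{eq:cons} use only the inequality $V^{g_n}\le TV^{\pi_n}$, which also holds for their $h$-greedy policies. So their soft $h$-greedy update converges whenever $\Phi\ge0$, whether or not it is monotone. One-step failures of learning from a better teacher have also been noted in distillation \cite{agrawal,sabbaghi}.

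Other known failures to converge have different causes. These include a restricted policy class \cite{cb}, a non-gradient distillation update toward a fixed teacher \cite{czarnecki}, and noisy advantages \cite{lazic}. Williams and Baird \cite{wb} exhibit cycles of asynchronous policy iteration, also at discount factors above $1/2$, which are caused by out-of-date value estimates. In our examples every value is exact and current, and every state can be updated in every iteration.

\section{Conclusion}
We found the exact conditions under which DPI is guaranteed to converge with either of its two imitation steps, and the exact worst-case error of the conservative step. An expert that is optimal within an averaged trust region can prevent all progress. A per-state trust region or a natural gradient step removes the problem.

Some questions remain. Our thresholds describe guarantees that hold uniformly over the radii. We have not determined the threshold of the conservative step at a fixed large $\alpha$, or that of the trust-region step for $\beta\ge\min\{1/2,1-\alpha\}$. We also do not know the largest learning rate for which the natural gradient variant always converges.

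\appendix
\section{Missing Proofs}
Multiplying all costs by a positive constant does not change the runs of Eqs.~\ref{eq:expert}, \ref{eq:tr} and \ref{eq:cons}. In the constructions we therefore use arbitrary nonnegative costs, to be rescaled at the end.

\subsection{Useful Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:expert}]
Suppose $\eta_n(a|s)>\pi_n(a|s)$ and $a$ is not greedy. Move the excess probability to a greedy action. This does not increase $D_{\pi_n}$, and by the PDL it strictly lowers $J$, a contradiction. Hence
\[
\ip{\pi_n(s)-\eta_n(s)}{Q^{\eta_n}(s,\cdot)}=\sum_a(\pi_n(a|s)-\eta_n(a|s))^+p_n(s,a)\ge0 .
\]
The PDL gives Eq.~\ref{eq:gain}. The inequality says that $V^{\eta_n}\le T^{\pi_n}V^{\eta_n}$, so the iterates of $T^{\pi_n}$ increase from $V^{\eta_n}$ to $V^{\pi_n}$.
\end{proof}

Several proofs use the losses
\begin{equation}\label{eq:loss}
\ell_n(s,a)=Q^{\eta_n}(s,a)-V^*(s)=A^*(s,a)+\gamma\ip{P_{s,a}}{V^{\eta_n}-V^*}\in\Big[0,\frac1{1-\gamma}\Big].
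\end{equation}
We have $p_n(s,a)=\ell_n(s,a)-\min_{a'}\ell_n(s,a')$. By Eq.~\ref{eq:loss} and Lemma~\ref{lem:expert},
\begin{equation}\label{eq:facts}
A^*\le\ell_n\le A^*+\gamma e(\eta_n),\quad
\min_a\ell_n(s,a)\le\gamma e(\eta_n),\quad
V^{\eta_n}(s)-V^*(s)\le\ip{\pi_n(s)}{\ell_n(s,\cdot)} .
\end{equation}
In particular, every greedy action has $A^*\le\gamma e(\eta_n)$. The Bellman equation also gives, for every policy,
\begin{equation}\label{eq:resid}
(1-\gamma)e(\pi)\le\max_s\ip{\pi(s)}{A^*(s,\cdot)}\le e(\pi).
\end{equation}

\begin{lemma}\label{lem:knap}
Let $\pi_{n+1}$ solve Eq.~\ref{eq:tr}, and let $\lambda$ be the largest priority of a pair in its support. Then only greedy actions gain probability, and only actions of priority at least $\lambda$ lose probability. If $\lambda>0$, then $D_{\pi_n}(\pi_{n+1})=\beta$.
\end{lemma}
\begin{proof}
Up to a constant, the objective is $\sum_sd_{\pi_n}(s)\ip{\pi(s)}{p_n(s,\cdot)}$. The first claim follows from the exchange used for Lemma~\ref{lem:expert}. If $\lambda>0$, any spare budget can lower the objective at rate $\lambda$. So there is no spare budget, and no budget is spent at a lower rate.
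\end{proof}

The lower bounds for the conservative step require control of every global solution of the nonconvex problem in Eq.~\ref{eq:expert}. The next lemma forces the expert to repair one prescribed state $u$.

\begin{lemma}\label{lem:force}
Let $\pi$ be a policy and let $s\ne u$ be states. Let $\alpha,\lambda,\theta,\zeta>0$ satisfy $\xi:=\zeta\lambda/(1-\gamma)\le\gamma\theta/4$. Assume the following.
\begin{enumerate}
\item[(F1)] No transition enters $s$. At both $s$ and $u$, an action $a^+$ costs $0$ and leads to $u$, and all other actions cost at least $\theta$.
\item[(F2)] An action $a^-$ at $s$, which never leads directly to $u$, has $Q^\pi(s,a^-)=\lambda$. Every other state-action pair has $Q^\pi\le\lambda-\theta$.
\item[(F3)] $d_\pi(s)\pi(a^-|s)\ge\alpha$ and $d_\pi(u)\le\zeta\alpha$. From every state, $\pi$ moves to $u$ with probability at most $\zeta$.
\end{enumerate}
Then every expert $\eta$ for $\pi$ has $V^\eta(u)=0$, and $V^\eta\ge V^\pi-\xi$ outside $\{s,u\}$.
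\end{lemma}
\begin{proof}
By (F1), all policies have the same visitation at $s$. Call a policy $\sigma$ \emph{local} if it agrees with $\pi$ outside $\{s,u\}$. Started outside $\{s,u\}$, the two policies agree until they hit $u$. The expected discount at that time is at most $\gamma\zeta/(1-\gamma)$, and $V^\pi(u)\le\lambda$. So every local $\sigma$ satisfies
\begin{equation}\label{eq:local}
V^\sigma\ge V^\pi-\gamma\xi\ \text{ outside }\{s,u\},\qquad Q^\sigma(s,a^-)\ge\lambda-\gamma\xi .
\end{equation}
It remains to show that $\eta(a^+|u)=1$ and that $\eta$ is local.

\emph{Step 1: most of the budget is spent on $a^-$.} Consider the local policy that plays $a^+$ at $u$ and moves mass $(1-\zeta)\alpha$ from $a^-$ to $a^+$ at $s$. It is feasible, and its gain is at least $(1-\zeta)\alpha(\lambda-\gamma\xi)\ge\alpha(\lambda-\xi)$.

Let $t$ be the mass that $\eta$ removes from $(s,a^-)$, and let $m=\min_aQ^\eta(s,a)$. Since $0\le Q^\eta\le Q^\pi$, the pair $(s,a^-)$ has priority at most $\lambda-m$, and all other pairs have priority at most $\lambda-\theta$. Eq.~\ref{eq:gain} and the optimality of $\eta$ give
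\[
tm+(\alpha-t)\theta\le\alpha\xi .
\]
Hence $t\ge3\alpha/4$ and $m\le\xi\le\theta/4$. By (F1), $m=Q^\eta(s,a^+)=Q^\eta(u,a^+)$. So $a^+$ is the only greedy action at $s$ and at $u$, and the other actions at $u$ have priority at least $3\theta/4$.

\emph{Step 2: $u$ is fully repaired.} Suppose $\eta(a^+|u)<1$. At $s$, return mass $\epsilon$ from $a^+$ to $a^-$. At $u$, move probability $\epsilon/d_\pi(u)$ to $a^+$. For small $\epsilon$ the result is feasible. We have $d_\eta(u)\ge\gamma t$. By the PDL, the derivative of $(1-\gamma)J$ at $\epsilon=0$ is at most
\[
\lambda-\frac{d_\eta(u)}{d_\pi(u)}\cdot\frac{3\theta}4\le\lambda-\frac{9\gamma\theta}{16\zeta}<0 .
\]
This contradicts optimality, so $\eta(a^+|u)=1$.

\emph{Step 3: nothing else changes.} Let $v$ be the budget that $\eta$ spends outside $\{s,u\}$. Let $\sigma$ be the local policy that agrees with $\eta$ on $\{s,u\}$. Under $\sigma$ the state $u$ is absorbing, and only $a^+$ has gained probability at $s$. So every path that ends outside $\{s,u\}$ is at most as likely under $\sigma$ as under $\pi$, and $d_\sigma\le d_\pi$ there. The PDL gives $(1-\gamma)(J(\sigma)-J(\eta))\le v(\lambda-\theta)$.

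Now modify $\sigma$ by moving a further mass $v$ from $a^-$ to $a^+$. This is possible because $t+v\le\alpha\le d_\pi(s)\pi(a^-|s)$, and the result is feasible. By Eq.~\ref{eq:local} it lowers $(1-\gamma)J(\sigma)$ by at least $v(\lambda-\xi)$. Since $\xi<\theta$, the optimality of $\eta$ forces $v=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tr}}\label{app:tr}
\paragraph{Part (a)}
If $\pi_n$ is optimal, then $A^{\eta_n}=A^*\ge0$ and Eq.~\ref{eq:tr} has value $0$, so $\pi_{n+1}$ is optimal. It remains to show that an optimal policy is reached.

Let $0=\delta_0<\delta_1<\cdots$ be the distinct values of $A^*$. (If $A^*\equiv0$, there is nothing to prove.) A pair has \emph{rank} $k$ if $A^*(s,a)=\delta_k$. Set
\[
\mu=(1-2\gamma)(1-\gamma)\delta_1,\qquad B=\frac{|\mathcal S|+1}{\mu}\ge2,\qquad
\Psi(\pi)=\sum_{s,a}\pi(a|s)B^{\operatorname{rank}(s,a)} .
\]
We show that $\Psi(\pi_{n+1})\le\Psi(\pi_n)-\beta$ unless $\pi_{n+1}$ is optimal. This suffices because $\Psi\ge0$. Write $e=e(\eta_n)$, and take $\lambda$ from Lemma~\ref{lem:knap}.

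\emph{Case 1: $\lambda>\gamma e$.} The budget is exhausted, so the probability moved, summed over states, is at least $\beta$. Suppose $a$ loses and $a'$ gains probability at $s$. By Eq.~\ref{eq:facts},
\[
A^*(s,a)-A^*(s,a')\ge p_n(s,a)-\gamma e\ge\lambda-\gamma e>0 .
\]
All moved probability goes to a lower rank, so $\Psi$ drops by at least $\beta(B-1)\ge\beta$.

\emph{Case 2: $\lambda\le\gamma e$.} Every pair in the support of $\pi_{n+1}$ has $A^*\le\ell_n\le2\gamma e$. If $\pi_{n+1}$ is not optimal, it follows that $e\ge\delta_1$. At a state $s$ with $V^{\eta_n}(s)-V^*(s)=e$, Eq.~\ref{eq:facts} gives
\[
e\le\ip{\pi_n(s)}{\ell_n(s,\cdot)}\le2\gamma e+\frac{\pi_n(\{a:\ell_n(s,a)>2\gamma e\}\,|\,s)}{1-\gamma}.
\]
So the actions with $\ell_n(s,a)>2\gamma e$ have total probability at least $\mu$. They lose all of it, and they have $A^*>\gamma e$. Every action that gains probability, at any state, has $A^*\le\gamma e$. Let $k\ge1$ be the least index with $\delta_k>\gamma e$. Then $\Psi$ drops by at least $\mu B^k-|\mathcal S|B^{k-1}=B^{k-1}\ge\beta$.

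\paragraph{Part (b)}
Choose $h$ with $\beta<h<\min\{2\beta,1/2,1-\alpha\}$. Choose $\Gamma\in(1,\kappa]$ with $h(1+\Gamma)<1$ and $h\Gamma<1-\alpha$. Let $K$ be large in terms of these constants, and set $q=1-1/K$. In particular $\Gamma q>1$.

The MDP has a hub and absorbing rooms $0,\dots,K$. Each room has one free action and $K-1$ actions of cost $1$. At the hub, action $j\in\{1,\dots,K\}$ is free. It leads to room $j$ with probability $\Gamma/\kappa$ and otherwise stays at the hub. The initial probability is $h(1+\Gamma)$ for the hub and $K^{-2}$ for each room $j\ge1$. Room $0$ has the rest.

Suppose $\pi_n$ is uniform in every room and plays an arbitrary distribution $w$ at the hub. Then
\[
d_{\pi_n}(\mathrm{hub})=h,\qquad d_{\pi_n}(j)=K^{-2}+\Gamma hw_j\ \ (j\ge1),\qquad (1-\gamma)J(\pi_n)=(1-h)q\ge1-2\beta .
\]
Also $J(\pi^*)=0$. It therefore suffices to show that $\eta_n$ gains at least $\alpha$ and that $\pi_{n+1}$ is again uniform in every room.

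Pick $i\ge1$ with $w_i\le1/K$, and set $m=\min\{h,\alpha\}-2/K$. Consider the following policy. It takes the free action in room $i$, which uses budget at most $2/K$. It moves mass $m$ to action $i$ at the hub. It spends the remaining budget on the free action of room $0$, which is possible for large $K$ because $1-h(1+\Gamma)>(\alpha-h)^+$. By the PDL its gain is $\alpha+m(\Gamma q-1)$, so $\eta_n$ gains at least this much.

By Lemma~\ref{lem:expert}, $\eta_n$ raises the probability of the free action in room $j$ by some $x_j\in[0,q]$. Let $x_*=\max_{j\ge1}x_j$. Priorities in the rooms are at most $1$, and hub action $j$ has priority $p_j=\Gamma(x_*-x_j)\le\Gamma q$. Let $t_j\le hw_j$ be the mass removed from hub action $j$. Eq.~\ref{eq:gain} gives
\begin{equation}\label{eq:hub}
\sum_jt_j(p_j-1)\ge m(\Gamma q-1).
\end{equation}
Hence the set $F=\{j:p_j>1\}$ satisfies $\sum_{j\in F}t_j\ge m$.

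We claim that $hw(F)>\beta$. If $\alpha\ge h$, then $hw(F)\ge m>\beta$. If $\alpha<h$, the expert spends at most $\alpha-m=2/K$ in the rooms, so $\sum_jw_j\Gamma x_j\le2/(hK)$. Eq.~\ref{eq:hub} also gives $\alpha(\Gamma x_*-1)\ge m(\Gamma q-1)$. For large $K$, every $j\notin F$ therefore has $\Gamma x_j\ge\Gamma x_*-1\ge(\Gamma-1)/2$. Markov's inequality gives $w(F)\ge1-4/(hK(\Gamma-1))$, and the claim follows.

An imitation step of radius at most $\beta$ cannot remove all the mass of $F$. So $\lambda>1$ in Lemma~\ref{lem:knap}, and no action in a room loses probability. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\paragraph{Upper bound}
Put $g_{-1}=\pi_0$. Then $\pi_n=\sum_{k=-1}^{n-1}w_{n,k}\,g_k$, where $w_{n,-1}=b^n$ and $w_{n,k}=\beta b^{n-1-k}$ for $k\ge0$. We compare the value of this mixture with the mixture of the values. For any policy $\sigma$, define
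\[
W_n=\sum_kw_{n,k}V^{g_k},\quad x_n(\sigma)=\|(W_n-V^\sigma)^+\|_\infty,\quad x_n=x_n(\pi^*),\quad z_n=\kappa\sum_kw_{n,k}\,x_n(g_k).
\]
Note that $x_n(\sigma)\le x_n$, $x_0=e(\pi_0)$ and $z_0=0$. The Bellman equations give
\[
V^{\pi_n}-W_n=\sum_kw_{n,k}\big(T^{g_k}V^{\pi_n}-T^{g_k}V^{g_k}\big).
\]
So $v=\max_s(V^{\pi_n}-W_n)(s)$ satisfies $v\le\gamma v+\gamma\sum_kw_{n,k}x_n(g_k)$, that is, $v\le z_n$. Hence
\begin{equation}\label{eq:mix}
V^{\pi_n}-V^\sigma\le x_n(\sigma)+z_n\ \text{ for every }\sigma,\qquad e(\pi_n)\le x_n+z_n .
\end{equation}

Since $T^{g_n}V^{\eta_n}=TV^{\eta_n}\le V^{\eta_n}$, we have $V^{g_n}\le TV^{\eta_n}$. By Lemma~\ref{lem:expert}, $V^{g_n}\le TV^{\pi_n}\le T^\sigma V^{\pi_n}$ for every $\sigma$. With Eq.~\ref{eq:mix}, this gives $V^{g_n}-V^\sigma\le\gamma(x_n(\sigma)+z_n)$. As $W_{n+1}=bW_n+\beta V^{g_n}$, we obtain
\begin{equation}\label{eq:x}
x_{n+1}(\sigma)\le r\,x_n(\sigma)+\beta\gamma z_n,\qquad x_{n+1}(g_n)=b\,x_n(g_n).
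\end{equation}
Apply the first relation to $g_{-1},\dots,g_{n-1}$ and the second to $g_n$. Since $r+\beta\gamma\kappa=b+\beta\kappa$,
\begin{equation}\label{eq:z}
z_{n+1}\le b\beta\kappa\,x_n(g_n)+b(b+\beta\kappa)z_n .
\end{equation}
Thus $(x_{n+1},z_{n+1})^\top\le M(x_n,z_n)^\top$, and Eq.~\ref{eq:mix} gives $e(\pi_n)\le R_ne(\pi_0)$.

\paragraph{Lower bound}
We first build core states on which these inequalities are nearly tight. We then add states that force the expert to cooperate. Fix $\epsilon\in(0,1)$.

\emph{The core.} The states are $u_{-1},\dots,u_N$. At $u_k$, action $j\in\{-1,\dots,N\}$ costs $C_{k,j}$ and leads to $u_j$. Set $C_{-1,-1}=\epsilon$, and $C_{k,-1}=1$ for $k\ge0$. For $n=0,\dots,N$ in turn, define
\[
U_n(k)=\sum_{j<n}w_{n,j}C_{k,j},\qquad Z_n=\kappa\sum_{k<n}w_{n,k}U_n(k),\qquad V_n(k)=U_n(k)+Z_n,
\]
and set $C_{n,n}=0$ and $C_{k,n}=(1-\epsilon)\gamma V_n(k)$ for $k\ne n$. Here $V_n(k)>0$ is the value at $u_k$ of playing action $j$ with probability $w_{n,j}$ at every core state.

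Let us evaluate these formulas at $\epsilon=0$. By induction, $U_n(k)$ has a common value $X_n$ for all $k\ge n$. Moreover $U_{n+1}(k)=rU_n(k)+\beta\gamma Z_n$ for $k\ne n$, and $U_{n+1}(n)=bX_n$. So $(X_n,Z_n)^\top=M^n(1,0)^\top$. By continuity, $V_N(N)\to R_N$ as $\epsilon\to0$.

Next we show by induction on $i$ that $C_{k,i}-C_{j,i}\le C_{k,j}$ for all $j,k$. This is immediate if $i=j$ or $i=-1$. Otherwise the left side is at most $(1-\epsilon)\gamma(U_i(k)-U_i(j))$, and $U_i$ is an average of earlier columns. Consequently
\begin{equation}\label{eq:tri}
C_{k,j}+\gamma V_n(j)\ge\gamma V_n(k).
\end{equation}

\emph{The remaining states.} Add a free absorbing state. Add a \emph{clock} state with two actions, of costs $0$ and $1$, which both lead to the absorbing state. Add entry states $s_0,\dots,s_{N-1}$. The state $s_k$ has the same actions, costs and transitions as $u_k$, and one more action $\star$. This action costs $\Lambda-\gamma b^{2k}/2$, where $\Lambda\ge1$ is chosen below. It leads to the clock with probability $b^k$ and otherwise to the absorbing state.

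The policy $\pi_0$ plays $-1$ on the core and the costly action at the clock. At entry states it plays $\star$ with probability $\epsilon/\Lambda$, and $-1$ otherwise.

\emph{The run.} We show by induction on $n<N$ that $g_n$ plays $n$ at all core and entry states. It always plays the free action at the clock. If the claim holds before iteration $n$, then $V^{\pi_n}(u_k)=V_n(k)$, the clock has value $b^n$, and
\[
Q^{\pi_n}(s_k,\star)=\Lambda+\tfrac\gamma2b^{2n}-\tfrac\gamma2(b^k-b^n)^2 .
\]
This is uniquely maximized at $k=n$. The other $Q$-values do not depend on $\Lambda$, and we choose $\Lambda$ so that they are below $\Lambda-1$ for all $n<N$. Then (F1) and (F2) hold for $(s,u,a^+,a^-)=(s_n,u_n,n,\star)$, with one $\theta>0$ for all $n<N$.

Take $0<\alpha\le(1-\gamma)\epsilon b^N/(2N\Lambda)$ and a small $\zeta>0$. Give initial probability $1/(2N)$ to each entry state and $\zeta\alpha$ to each core state. Split the rest between the other two states. Since $\pi_n$ never plays $n$, (F3) holds.

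By Lemma~\ref{lem:force} and Eq.~\ref{eq:tri}, at $u_k$ and $s_k$ every action $j\ne n$ has $Q^{\eta_n}\ge\gamma V_n(k)-\xi$. Action $n$ has $Q^{\eta_n}=C_{k,n}<\gamma V_n(k)$, and $\star$ is worse than $n$ by the choice of $\Lambda$. There are finitely many pairs $(n,k)$. So for small $\zeta$, action $n$ is always the only greedy action. This completes the induction.

Finally, $V^*(u_N)=0$ gives $e(\pi_N)\ge V_N(N)$, while $1\le e(\pi_0)\le1+(\kappa+2)\epsilon$. Taking $\epsilon$ small proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
\paragraph{Part (a)}
If $\Phi>0$, the spectral radius of $M$ is below $1$ and Theorem~\ref{thm:exact} applies. Let $\Phi=0$. Then $M$ has positive entries and a positive left eigenvector $(l_1,l_2)$ with eigenvalue $1$. In the notation of Appendix~\ref{app:exact}, put
\[
Y_n=l_1x_n+l_2z_n,\qquad \epsilon_n=rx_n+\beta\gamma z_n-x_{n+1}\ge0,\qquad f_n(\sigma)=x_n-x_n(\sigma)\ge0 .
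\]
By Eq.~\ref{eq:z}, $Y_{n+1}\le Y_n-l_1\epsilon_n-l_2b\beta\kappa f_n(g_n)$. So $Y_n$ is nonincreasing, $\epsilon_n\to0$ and $f_n(g_n)\to0$. By Eq.~\ref{eq:x},
\[
f_{k+1}(g_k)\ge\beta\gamma(x_k+z_k)-\epsilon_k,\qquad f_{n+1}(\sigma)\ge rf_n(\sigma)-\epsilon_n .
\]
Let $N$ be the number of deterministic policies. There are arbitrarily large $k$ such that $g_k=g_n$ for some $n\in(k,k+N]$. For such a pair,
\[
f_n(g_n)\ge r^N\beta\gamma(x_k+z_k)-\sum_{i=k}^{n-1}\epsilon_i .
\]
Hence $\liminf_k(x_k+z_k)=0$. By monotonicity $Y_n\to0$, and Eq.~\ref{eq:mix} gives $e(\pi_n)\to0$.

\paragraph{Part (b)}
Since $\Phi<0$, we have $0<b<1$. Define
\[
y=1-\frac{\beta^2}{1-br}=1-\frac{\beta}{1+b(1-\gamma)},\qquad
\nu=\gamma\kappa y-(1-\gamma)=\frac{-\Phi}{(1-\gamma)(1+b(1-\gamma))}>0 .
\]
Fix $\delta>0$ with $2\delta<\nu$ and $(1-\gamma\beta)/(1+2\delta)>1-\beta$. Given $\alpha$, let $L$ be the integer with $b^{3(L+1)/2}<\alpha\le b^{3L/2}$, and let $K=2L$. All asymptotic notation refers to $\alpha\to0$, that is, to $L\to\infty$, and is uniform in the indices. Indices are taken modulo $K$.

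\emph{The MDP.} The states are $u_k$ and $s_k$ for $k\in\mathbb Z_K$. At every state, action $j\in\mathbb Z_K$ leads to $u_j$. Let $G_0=0$ and $G_m=1-\gamma\beta r^{m-1}$ for $1\le m<K$. The costs are
\[
c(u_k,j)=G_{j-k}+\delta\,\mathbf 1[j-k=L-1],\qquad c(s_k,j)=c(u_k,j)+2\delta\,\mathbf 1[j-k=L].
\]
Set $\rho_0(u_k)=b^K/K$ and $\rho_0(s_k)=(1-b^K)/K$. Action $k$ is free at $s_k$ and $u_k$, so $V^*=0$.

The function $G$ is subadditive on $\mathbb Z_K$. To see this, let $c_0=\gamma\beta/r\le1$ and $f(m)=1-c_0r^m$. Then
\[
f(i)+f(j)-f(i+j)=1-c_0+c_0(1-r^i)(1-r^j)\ge0 .
\]
As $f$ is increasing and nonnegative, reducing $i+j$ modulo $K$ preserves the inequality.

\emph{The cycle.} Let $\pi_n$ play action $n-i$ with probability $w_i=\beta b^{i-1}/(1-b^K)$, for $1\le i\le K$, at every state. This sequence is periodic, and it satisfies Eq.~\ref{eq:cons} with $g_n\equiv n$. We must show that, for every expert $\eta_n$, action $n$ is the only greedy action at every state.

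\emph{Values along the cycle.} The value $V_m=V^{\pi_n}(u_{n-m})$ does not depend on $n$. Let $\hat V_m\le V_m$ be the same value computed with $\delta=0$. Then
\[
\hat V_m=S_m+\kappa\sum_iw_iS_i,\qquad\text{where } S_m=\sum_iw_iG_{m-i}.
\]
The numbers $S_m$ are the unique solution of the cyclic recursion $S_{m+1}=bS_m+\beta G_m$. Substitution verifies that
\[
S_m=1-\beta r^{m-1}-\frac{\beta r^{K-1}b^m}{1-b^K}\qquad(1\le m\le K).
\]
Hence $\sum_iw_iS_i=y+o(1)$, and
\begin{equation}\label{eq:cycle}
\hat V_m=1-\beta r^{m-1}+\kappa y+o(1)\ \ (1\le m\le K),\qquad \gamma\hat V_m=G_m+\nu+o(1)\ \ (1\le m<K).
\end{equation}

\emph{The expert.} We apply Lemma~\ref{lem:force} with $(s,u,a^+,a^-)=(s_n,u_n,n,n+L)$ and $\theta=\min\{\gamma\delta\beta^2/2,\,1-\gamma\beta\}$. Condition (F1) holds because $G_m\ge1-\gamma\beta$ for $m\ne0$.

For (F2), note that $V_m-\hat V_m$ equals $\delta w_{m-L+1}$ plus a term independent of $m$. Also $w_1-w_2\ge\beta^2$, and $\hat V_L\ge\max_m\hat V_m-o(1)$ by Eq.~\ref{eq:cycle}. Therefore
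\[
V_L\ge V_m+\delta\beta^2-o(1)\qquad(m\ne L).
\]
The pairs $(s_k,k+L)$ share the cost $1+2\delta-o(1)$, and all other costs are at most $1+\delta$. Now $Q^{\pi_n}(x,j)=c(x,j)+\gamma V_{n-j}$. Since $-L\equiv L$, the pair $(s_n,n+L)$ maximizes both terms. Every other pair falls short by at least $\theta$ in one of them. This proves (F2), with $\lambda\le(1+2\delta)/(1-\gamma)$.

For (F3), the mass of $(s_n,n+L)$ is $(1-\gamma)\beta b^{L-1}/K$, which exceeds $\alpha$ for large $L$. The probability of moving to $u_n$ is $w_K=O(b^{2L})$. Also $d_{\pi_n}(u_n)=(1-\gamma)b^K/K+\gamma w_K=O(b^{2L})$. So (F3) holds with $\zeta=O(b^{L/2})$, and $\xi=o(1)$.

\emph{The greedy action.} Let $x\in\{u_k,s_k\}$. Lemma~\ref{lem:force} gives $Q^{\eta_n}(x,n)=c(x,n)\le G_{n-k}+2\delta$. For $j\ne n$, the lemma, Eq.~\ref{eq:cycle} and subadditivity give
\[
Q^{\eta_n}(x,j)\ge G_{j-k}+\gamma\hat V_{n-j}-\xi\ge G_{j-k}+G_{n-j}+\nu-o(1)\ge G_{n-k}+\nu-o(1).
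\]
Since $2\delta<\nu$, action $n$ is the only greedy action. So every run from $\pi_0$ follows the cycle.

Finally, $J(\pi_n)\ge\frac1K\sum_m\hat V_m=1+\kappa y+o(1)$, and $(1-\gamma)(1+\kappa y)=1-\gamma(1-y)\ge1-\gamma\beta$. Dividing all costs by $1+2\delta$ puts them in $[0,1]$. By the choice of $\delta$, it leaves $J(\pi_n)\ge(1-\beta)/(1-\gamma)$ for all small $\alpha$. \qed

\subsection{Proofs of Theorems~\ref{thm:state} and~\ref{thm:ng}}\label{app:variants}
\begin{proof}[Proof of Theorem~\ref{thm:state}]
The expert now solves an MDP whose actions at $s$ are the distributions within distance $\alpha$ of $\pi_n(s)$. Since $\rho_0$ has full support, $\eta_n$ minimizes the value at all states simultaneously.

The policy $\sigma=b\eta_n+\beta g_n$ is feasible at iteration $n+1$, because $\sigma-\pi_{n+1}=b(\eta_n-\pi_n)$. Also $T^\sigma V^{\eta_n}=bV^{\eta_n}+\beta TV^{\eta_n}\le V^{\eta_n}$. Therefore
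\[
V^{\eta_{n+1}}\le V^\sigma\le bV^{\eta_n}+\beta TV^{\eta_n},
\]
and $e(\eta_n)\le r^ne(\pi_0)$.

Let $a_n=\max_s\ip{\pi_n(s)}{A^*(s,\cdot)}$. Greedy actions have $A^*\le\gamma e(\eta_n)$ by Eq.~\ref{eq:loss}, so $a_{n+1}\le ba_n+\beta\gamma r^ne(\pi_0)$. As $a_0\le e(\pi_0)$, induction gives $a_n\le r^ne(\pi_0)$. Eq.~\ref{eq:resid} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ng}]
Fix $n$. Let $\Lambda(s,a)=\sum_{k<n}\ell_k(s,a)$ and $F(s)=\sum_{k<n}\ip{\pi_k(s)}{\ell_k(s,\cdot)}$. Then $\pi_n(a|s)\propto\exp(-\tau\Lambda(s,a))$. Let $a^*$ be an optimal action at $s$. Eqs.~\ref{eq:loss} and \ref{eq:facts} give $\Lambda(s,a^*)\le\gamma\|F\|_\infty$.

We have $\tau\ell_k\le1-\gamma$, and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$. Hence
\[
\ln\ip{\pi_k(s)}{\exp(-\tau\ell_k(s,\cdot))}\le-\tau\,\frac{1+\gamma}2\,\ip{\pi_k(s)}{\ell_k(s,\cdot)} .
\]
Summed over $k<n$, the left side telescopes to $\ln\ip{\pi_0(s)}{\exp(-\tau\Lambda(s,\cdot))}$, which is at least $-\ln|\mathcal A|-\tau\Lambda(s,a^*)$. Therefore
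\[
\frac{1+\gamma}2F(s)\le\frac{\ln|\mathcal A|}{\tau}+\gamma\|F\|_\infty,\qquad\text{so}\qquad\|F\|_\infty\le\frac{2\ln|\mathcal A|}{\tau(1-\gamma)} .
\]
The distribution $\pi_n(s)$ minimizes expected $\Lambda(s,\cdot)$ minus $1/\tau$ times entropy. Together with $A^*\le\ell_k$, this gives
\[
n\ip{\pi_n(s)}{A^*(s,\cdot)}\le\ip{\pi_n(s)}{\Lambda(s,\cdot)}\le\Lambda(s,a^*)+\frac{\ln|\mathcal A|}\tau\le\frac{2\ln|\mathcal A|}{\tau(1-\gamma)} .
\]
Eq.~\ref{eq:resid} completes the proof.
\end{proof}

\end{document}
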